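# Optimal Spectral Sparsification of Inverse Covariance Matrices: Signed, Riccati and Latent-Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many edges are needed to approximate a dense Gaussian graphical model within a factor $1\pm\varepsilon$ in every direction. Known guarantees of this kind require the precision matrix to be a sum of sparse positive semidefinite terms. We remove that requirement. *Every* precision matrix $\Omega$ of $N$ unit-variance variables has such an approximation with $\mathcal O(\sqrt N\|\Omega\|_1/\varepsilon)$ non-zero entries. For any graphical lasso solution with a fixed penalty, this is $\mathcal O(N^{3/2}/\varepsilon)$. Every model with $K$ latent variables, given which the observed variables are independent or walk-summable, has such an approximation with $\mathcal O(NK/\varepsilon^2)$ entries. Neither bound involves a condition number, and both are optimal up to constants. For factor models, including Riccati and Tikhonov estimates, we find one sparse graph for the whole regularization path in time nearly linear in $N$. We also locate the critical average degree of a $K$-factor model between $2K-2$ and $2K$.

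## 1 Introduction

Much of the appeal of a Gaussian graphical model lies in its graph being sparse. Yet many of the models used when $N$ variables are observed on $T\ll N$ samples are dense. A single unobserved variable can make the graph complete. The $\ell_2^2$-regularized, or Riccati, estimate of Honorio and Jaakkola (2013) takes only $\mathcal O(NT^2)$ time, but generally has no zero entries. Even an $\ell_1$-regularized estimate need not have any.

Honorio and Jaakkola proposed to fit a dense model first and sparsify it afterwards. They also asked for estimates that combine sparse and low-rank structure. In this paper we study the question behind that proposal: how sparse can a dense Gaussian model be made without changing what it predicts? We require a small *relative* error in every direction, because the directions of large variance are those in which the precision matrix is nearly singular.

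We make five contributions. First, we extend the sparsification theorem of Batson et al. (2012) to sums with negative terms (Theorem 4). Second, we derive a bound for all positive definite matrices in terms of their $\ell_1$-norm (Theorem 5). Third, we show that $K$ latent variables of arbitrary strength can be replaced by $\mathcal O(K/\varepsilon^2)$ edges per observed variable (Corollary 8). Fourth, for factor models we give a nearly linear-time algorithm and find the critical degree (Theorems 10 and 11). Finally, we prove matching lower bounds, which hold for all sparse matrices and not only for reweighted subgraphs (Theorems 13–15).

## 2 Background

Table 1 collects our notation. The letters $c$ and $C$, and the constants in $\mathcal O(\cdot)$, are positive and absolute.

Table 1: Notation.

| Notation | Meaning |
|---|---|
| $A\preceq B$ | $B-A$ is positive semidefinite |
| $\lVert A\rVert_0$ | number of non-zero entries |
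| $\lVert A\rVert_1$ | sum of the absolute values of the entries |
| $\lVert A\rVert_2,\ \lVert A\rVert_{\mathfrak F}$ | spectral and Frobenius norms |
| $\langle A,B\rangle$ | $\mathrm{tr}(A^\top B)$ |
| $A\oplus B$ | block-diagonal matrix with blocks $A$ and $B$ |
| $A^+$ | pseudoinverse |
| $\mathbf e_i,\ \mathbf 1$ | coordinate vector and all-ones vector |

A centered Gaussian distribution with covariance $\Sigma=\{\sigma_{ij}\}$ has precision matrix $\Omega=\Sigma^{-1}=\{\omega_{ij}\}$. Its *edges* are the pairs $i<j$ with $\omega_{ij}\ne0$. Up to constants, its log-likelihood on data with covariance $\widehat\Sigma$ is
$$\mathcal L(\Omega,\widehat\Sigma)=\log\det\Omega-\langle\widehat\Sigma,\Omega\rangle .$$

The *$\ell_1$-regularized problem*, or graphical lasso (Banerjee et al., 2008; Friedman et al., 2008), maximizes $\mathcal L(\Omega,\widehat\Sigma)-\rho\|\Omega\|_1$. A matrix $\Omega\succ0$ is its solution if and only if
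$$\Omega^{-1}=\widehat\Sigma+\rho\Gamma,\qquad |\gamma_{ij}|\le1,\qquad \gamma_{ij}=\mathrm{sign}(\omega_{ij})\ \text{ whenever }\omega_{ij}\ne0. \tag{1}$$

The *Riccati* and *Tikhonov* problems use the penalties $\frac\rho2\|\Omega\|_{\mathfrak F}^2$ and $\rho\,\mathrm{tr}(\Omega)$. By Theorems 2 and 3 of Honorio and Jaakkola (2013), their solutions are positive multiples of
$$\Omega_D=I-UDU^\top,\qquad U\in\mathbb R^{N\times K},\quad U^\top U=I,\quad 0\preceq D\preceq I, \tag{2}$$
where $K\le T$ and $U$ does not depend on $\rho$. After rescaling the variables, every $K$-factor model also has this form. Their sparsification method thresholds $U$ at $\lambda/\sqrt{NT}$. Its error bound is additive, and is informative only for $\lambda<1$. In that range no entry is removed if all entries of $U$ have the same magnitude.

Relative guarantees originate in graph sparsification (Spielman & Teng, 2011; Spielman & Srivastava, 2011). Batson et al. (2012) showed that a sum of positive semidefinite rank-one matrices is approximated by $\mathcal O(N/\varepsilon^2)$ reweighted terms. Extensions treat terms of higher rank (de Carli Silva et al., 2016; Basu et al., 2025), stable rank in place of dimension (Cohen et al., 2016), and exact linear constraints (Jambulapati et al., 2024; Lau et al., 2024; Friedland, 2026). Babecki et al. (2023) study subgraphs that preserve prescribed eigenpairs.

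The closest work is that of Echave-Sustaeta Rodríguez et al. (2026a; 2026b). They sparsify totally positive and Laplacian-constrained Gaussian models by reduction to graph Laplacians. The sign restrictions are what make that reduction possible.

For general matrices, entrywise sampling gives additive error (Achlioptas & McSherry, 2007; Braverman et al., 2021). In particular, Arora et al. (2006) obtain additive error $\varepsilon$ with $\mathcal O(\sqrt N\|\Omega\|_1/\varepsilon)$ entries. We obtain *relative* error with the same number. Some dependence on the matrix is necessary, since general positive semidefinite forms require quadratic space to sketch (Andoni et al., 2016).

## 3 Problem Setup

Throughout, $0<\varepsilon\le1/2$.

**Definition 1.** *A symmetric matrix $\widetilde\Omega$ is an* $\varepsilon$-approximation *of $\Omega\succeq0$ if*
$$(1-\varepsilon)\Omega\preceq\widetilde\Omega\preceq(1+\varepsilon)\Omega .$$
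*We write $\mathrm{sp}_\varepsilon(\Omega)$ for the least value of $\|\widetilde\Omega\|_0$ among such matrices.*

An equivalent condition is
$$|y^\top(\widetilde\Omega-\Omega)x|\le\varepsilon\sqrt{x^\top\Omega x}\,\sqrt{y^\top\Omega y}\qquad\text{for all }x,y. \tag{3}$$

Rescaling the variables does not change $\mathrm{sp}_\varepsilon$. We therefore use the *standardized $\ell_1$-norm*
$$\Lambda(\Omega)=\sum_{i,j}|\omega_{ij}|\sqrt{\sigma_{ii}\sigma_{jj}},$$
which equals $\|\Omega\|_1$ when all variances are one.

If $K$ variables are unobserved, the remaining ones have precision matrix
$$\Omega=\Omega_0-R\succ0,\qquad R\succeq0,\quad \mathrm{rank}(R)\le K, \tag{4}$$
where $\Omega_0$ is their precision matrix given the latent variables (Chandrasekaran et al., 2012).

We say that $\Omega_0$ has *factor width* at most $w$ if $\Omega_0=G^\top G$ and each row of $G$ has at most $w$ non-zero entries (Boman et al., 2005). Independent variables have width 1. Walk-summable models (Malioutov et al., 2006), which include the totally positive ones, have width at most 2 and may be dense. Gaussian Bayesian networks with at most $w-1$ parents per node have width at most $w$.

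It is useful to see what positive sums alone give. By Cauchy–Binet, $x^\top(I-UU^\top)x$ is the sum of the squared maximal minors of $[U\ x]$. Each minor involves $K+1$ coordinates of $x$, so the theorem of Batson et al. yields $\mathcal O(NK^2/\varepsilon^2)$ entries. We will see that the correct dependence on $K$ is linear.

## 4 Sparsification Theorems and Algorithms

The constructions in Sections 4.1–4.3 are deterministic. They use polynomially many arithmetic operations, eigendecompositions and scalar minimizations, with the factor $G$ given as input where it is needed. Section 4.4 gives a much faster method for eq.(2).

### 4.1 Sums with Negative Terms

When terms have both signs, they may nearly cancel in some directions. We preserve the worst such directions exactly, through linear constraints, and approximate the others.

We start with a partial coloring lemma. The reduction from sparsification to partial coloring is due to Reis and Rothvoss (2020), and the walk below follows Pesenti and Vladu (2023) and Lau et al. (2024). We weight their potential so that a trace replaces the dimension, as in the unconstrained result of Cohen et al. (2016).

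**Lemma 2.** *Let $A=\sum_{e=1}^m w_ew_e^\top$ satisfy $\|A\|_2\le\alpha$ and $\mathrm{tr}(A)=\tau$. Let $\mathcal H\subseteq\mathbb R^m$ be a subspace of codimension at most $L$, where $m\ge8(L+2)$. There is $x\in\mathcal H\cap[-1,1]^m$, with at least $m/2$ coordinates equal to $\pm1$, such that*
$$\Big\|\sum_e x_ew_ew_e^\top\Big\|_2\le365\sqrt{\alpha\tau/m}.$$

*Proof.* If $A=0$, take a vertex of $\mathcal H\cap[-1,1]^m$. Otherwise restrict to the range of $A$, so that $A\succ0$. Put
$$A_e=w_ew_e^\top\oplus(-w_ew_e^\top),\qquad \bar A_e=w_ew_e^\top\oplus w_ew_e^\top,\qquad \bar A=A\oplus A,$$
and let $\eta=\alpha/m$ and $\zeta=\sqrt{2\tau/\eta}$. For $X=\sum_e x_eA_e$ define
$$\Phi(x)=\min_{u>\lambda_{\max}(X)}\ u+\eta\,\mathrm{tr}\big(\bar A(uI-X)^{-1}\big).$$
The minimum is attained because $\bar A\succ0$. We have $\Phi(0)=2\eta\zeta$ and $\Phi(x)\ge\|\sum_e x_ew_ew_e^\top\|_2$.

Start at $x=0$, and repeat the following step while more than $m/2$ coordinates lie in $(-1,1)$.

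Let $u$ be the minimizer, $R=(uI-X)^{-1}$ and $M=\eta R\bar AR$. Stationarity in $u$ gives $\mathrm{tr}(M)=1$. The non-negative numbers $p_e=\mathrm{tr}(M\bar A_e)$ and $q_e=\mathrm{tr}(R\bar A_e)$ satisfy
$$\sum_ep_e\le\alpha,\qquad \sum_eq_e=\mathrm{tr}(\bar AR)\le\sqrt{\mathrm{tr}(\bar A)\,\mathrm{tr}(\bar AR^2)}=\zeta .$$
Let $\mathcal J$ be the set of indices with $|x_e|<1$, $p_e\le8\alpha/m$ and $q_e\le8\zeta/m$. By Markov's inequality, $|\mathcal J|>m/4$.

For $y$ supported on $\mathcal J$ write $Y=\sum_ey_eA_e$. The quadratic form $y\mapsto\mathrm{tr}(MYRY)$ is positive semidefinite. Since $M$ and $R$ are block-diagonal, its diagonal coefficients satisfy
$$\mathrm{tr}(MA_eRA_e)\le p_eq_e\le64\alpha\zeta/m^2.$$
The conditions $y\in\mathcal H$, $x^\top y=0$ and $\mathrm{tr}(MY)=0$ leave a subspace of dimension at least $|\mathcal J|-L-2\ge|\mathcal J|/2$. Comparing traces, this subspace contains a unit vector $y$ with $\mathrm{tr}(MYRY)\le128\alpha\zeta/m^2$.

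Move to $x+ty$, where $t\le1/(2\zeta)$ is as large as the cube allows. We have $\|R^{1/2}YR^{1/2}\|_2\le\sum_eq_e\le\zeta$. The inequality $(1-z)^{-1}\le1+z+2z^2$ for $|z|\le1/2$ then gives
$$0\prec(R^{-1}-tY)^{-1}\preceq R+tRYR+2t^2RYRYR.$$
Using the same $u$ at the new point,
$$\Phi(x+ty)\le\Phi(x)+256\,\alpha\zeta t^2/m^2 .$$

Each step increases $\|x\|_2^2$ by $t^2$, so $\sum t^2\le m$. Each step either fixes a coordinate or has $t=1/(2\zeta)$, so there are at most $m+8m^2\tau/\alpha$ steps. At the end, $\Phi(x)\le258\,\alpha\zeta/m\le365\sqrt{\alpha\tau/m}$. □

**Lemma 3.** *Let $A=\sum_ew_ew_e^\top$, and let $\mathcal H$ be a subspace of codimension at most $L$. There are weights $s_e\ge0$ such that $s-\mathbf 1\in\mathcal H$ and*
$$\Big\|\sum_e(s_e-1)w_ew_e^\top\Big\|_2\le\varepsilon,\qquad \|s\|_0\le C\Big(1+L+\frac{(1+\|A\|_2)\,\mathrm{tr}(A)}{\varepsilon^2}\Big).$$

*Proof.* Let $\alpha=1+\|A\|_2$, $\tau=\mathrm{tr}(A)$ and $m_0=8(L+3)+10^7\alpha\tau/\varepsilon^2$. Start from $s=\mathbf 1$. While $\|s\|_0>m_0$, apply Lemma 2 to the vectors $\sqrt{s_e}\,w_e$ with $s_e>0$, under the constraints
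$$(s_ex_e)_e\in\mathcal H,\qquad \sum_es_ex_e\|w_e\|_2^2=0.$$
After negating $x$ if necessary, at least a quarter of its coordinates equal $-1$. Replace $s_e$ by $s_e(1+x_e)$.

The trace of the weighted sum stays equal to $\tau$, and each round leaves at most $3/4$ of the support. The accumulated error is therefore always at most
$$\frac{365\sqrt{\alpha\tau/m_0}}{1-\sqrt{3/4}}\le\varepsilon.$$
In particular the weighted sum keeps norm at most $\alpha$, as the next round requires. □

We can now state the result from which the general bounds follow.

**Theorem 4.** *Let $\Omega=S+\sum_e\xi_ev_ev_e^\top\succ0$, where $S$ is symmetric and $\xi_e\in\{-1,1\}$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\Omega^{-1}\sum_ev_ev_e^\top$, and let $\lambda_{N+1}=0$. For every $K\in\{0,\dots,N\}$ there are weights $s_e\ge0$ such that $S+\sum_es_e\xi_ev_ev_e^\top$ is an $\varepsilon$-approximation of $\Omega$ and*
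$$\|s\|_0\le C\Big(1+NK+\frac{1+\lambda_{K+1}}{\varepsilon^2}\sum_{j>K}\lambda_j\Big). \tag{5}$$

*Proof.* Let $z_e=\Omega^{-1/2}v_e$ and $B=\sum_ez_ez_e^\top$, which has eigenvalues $\lambda_j$. Let the columns of $Q$ be its $K$ leading orthonormal eigenvectors, and let $\Pi=I-QQ^\top$. The subspace
$$\mathcal H=\Big\{x:\Big(\sum_ex_e\xi_ez_ez_e^\top\Big)Q=0\Big\}$$
has codimension at most $NK$.

Define $w_e\in\mathbb R^{2N}$ as $(\Pi z_e,0)$ if $\xi_e=1$ and $(0,\Pi z_e)$ otherwise. The matrix $\sum_ew_ew_e^\top$ is block-diagonal, and its two blocks add up to $\Pi B\Pi$. It therefore has norm at most $\lambda_{K+1}$ and trace $\sum_{j>K}\lambda_j$. Lemma 3, with accuracy $\varepsilon/2$, gives weights satisfying eq.(5).

The normalized error $\Delta=\sum_e(s_e-1)\xi_ez_ez_e^\top$ is symmetric and satisfies $\Delta Q=0$. Hence $\Delta=\Pi\Delta\Pi$. This is the difference of the two blocks of $\sum_e(s_e-1)w_ew_e^\top$, so $\|\Delta\|_2\le\varepsilon$. □

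If $S=0$ and all signs are positive, then every $\lambda_j$ equals 1, and $K=0$ recovers the $\mathcal O(N/\varepsilon^2)$ bound of Batson et al.

### 4.2 Arbitrary Models and the $\ell_1$ Problem

Our first application makes no assumption on signs, rank or conditioning.

**Theorem 5.** *Every $\Omega\succ0$ satisfies*
$$\mathrm{sp}_\varepsilon(\Omega)\le C\sqrt N\,\Lambda(\Omega)/\varepsilon .$$
*The bound is attained by an approximation whose edges are edges of $\Omega$, with the same signs.*

*Proof.* Rescale so that $\sigma_{ii}=1$. For each edge take
$$v_{ij}=|\omega_{ij}|^{1/2}\big(\mathbf e_i+\mathrm{sign}(\omega_{ij})\mathbf e_j\big)$$
with positive sign. The remainder $\Omega-\sum_{i<j}v_{ij}v_{ij}^\top$ is diagonal, with entries $\omega_{ii}-\sum_{j\ne i}|\omega_{ij}|$. Write it as a signed sum of $N$ further rank-one terms, and take $S=0$.

Since $v_{ij}^\top\Sigma v_{ij}\le4|\omega_{ij}|$, we have
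$$\tau:=\sum_j\lambda_j=\sum_ev_e^\top\Sigma v_e\le3\Lambda(\Omega).$$
Also $\sum_ev_ev_e^\top\succeq\Omega$, so $\lambda_N\ge1$ and $\tau\ge N$.

Choose $K=\min\{N,\lceil\tau/(\varepsilon\sqrt N)\rceil\}$, so that $NK\le2\sqrt N\tau/\varepsilon$. If $K=N$, the last term of eq.(5) vanishes. Otherwise $1\le\lambda_{K+1}\le\tau/K\le\varepsilon\sqrt N$, and that term is at most $2\sqrt N\tau/\varepsilon$. Each retained term has at most four non-zero entries, and each off-diagonal entry is multiplied by a non-negative weight. □

**Corollary 6.** *Let $\widehat\Sigma\succeq0$ have diagonal entries at most 1. For $\rho>0$, the solution $\widehat\Omega$ of the $\ell_1$-regularized problem satisfies*
$$\mathrm{sp}_\varepsilon(\widehat\Omega)\le C(1+1/\rho)\,N^{3/2}/\varepsilon .$$

*Proof.* By eq.(1), the diagonal entries of $\widehat\Omega^{-1}$ are at most $1+\rho$. Taking the scalar product of eq.(1) with $\widehat\Omega$ gives $N=\langle\widehat\Sigma,\widehat\Omega\rangle+\rho\|\widehat\Omega\|_1\ge\rho\|\widehat\Omega\|_1$. Thus $\Lambda(\widehat\Omega)\le(1+\rho)N/\rho$. □

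### 4.3 Latent Variables and the Riccati Problem

Next we show that linear-size approximations survive any perturbation of bounded relative Frobenius norm. The perturbed matrix may be arbitrarily close to singular.

**Theorem 7.** *Let $\Omega_0\succ0$ have factor width at most $w$. For any $\Omega\succ0$,*
$$\mathrm{sp}_\varepsilon(\Omega)\le\frac{Cw^2N(1+F)}{\varepsilon^2},\qquad\text{where } F=\|\Omega_0^{-1/2}\Omega\,\Omega_0^{-1/2}-I\|_{\mathfrak F}^2 .$$

*Proof.* Write $\Omega_0=G^\top G=\sum_ag_ag_a^\top$ with $\|g_a\|_0\le w$. Let
$$E=\Omega_0^{-1/2}\Omega\,\Omega_0^{-1/2}-I,\qquad O=G\Omega_0^{-1/2},\qquad A=OEO^\top.$$
Since $O^\top O=I$, we have $\|A\|_{\mathfrak F}^2=F$ and $\Omega=G^\top G+G^\top AG$.

Let $r_a$ be the Euclidean norm of row $a$ of $A$. For each ordered pair with $A_{ab}\ne0$, define
$$v_{ab}^\pm=\tfrac12|A_{ab}|^{1/2}\Big(\sqrt{r_b/r_a}\;g_a\pm\sqrt{r_a/r_b}\;g_b\Big),$$
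with sign $\pm\,\mathrm{sign}(A_{ab})$. The signed sum of these rank-one terms is $G^\top AG$. By Cauchy–Schwarz, their unsigned sum satisfies
$$\sum_a\Big(\sum_{b:A_{ab}\ne0}|A_{ab}|\frac{r_b}{r_a}\Big)g_ag_a^\top\preceq\sqrt F\,\Omega_0 . \tag{6}$$

Adding the terms $g_ag_a^\top$ expresses $\Omega$ as a signed sum with $\|v_e\|_0\le2w$ and $\sum_ev_ev_e^\top\preceq(1+\sqrt F)\Omega_0$.

Let $K$ be the number of eigenvalues of $E$ below $-1/2$. Then $K\le4F$, and all but $K$ eigenvalues of $\Omega^{-1}\Omega_0$ are at most 2. Hence $\lambda_{K+1}\le2(1+\sqrt F)$. Theorem 4 retains $\mathcal O(N(1+F)/\varepsilon^2)$ terms, each with at most $4w^2$ entries. □

**Corollary 8.** *Let $\Omega=\Omega_0-R$ be a model with $K\ge1$ latent variables, as in eq.(4).*

*(i) If $\Omega_0$ has factor width at most $w$, then $\mathrm{sp}_\varepsilon(\Omega)\le Cw^2NK/\varepsilon^2$.*

*(ii) If $\Omega_0$ has condition number at most $\kappa$ after some rescaling of the variables, then $\mathrm{sp}_\varepsilon(\Omega)\le\|\Omega_0\|_0+C\kappa^2NK/\varepsilon^2$.*

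*In particular, every Riccati or Tikhonov estimate from $T$ samples has an $\varepsilon$-approximation with $\mathcal O(NT/\varepsilon^2)$ entries, uniformly in $\rho$ and in the data.*

*Proof.* For (i), the matrix $\Omega_0^{-1/2}R\,\Omega_0^{-1/2}$ has rank at most $K$ and eigenvalues in $[0,1)$. Thus $F\le K$.

For (ii), assume $\kappa^{-1}I\preceq\Omega_0\preceq I$, so that $\|R\|_{\mathfrak F}^2\le K$. The construction leading to eq.(6), with $G=I$ and $A=-R$, writes $-R$ as a signed sum with $\|v_e\|_0\le2$ and $\sum_ev_ev_e^\top\preceq\sqrt K\,I$. At most $K$ eigenvalues of $\Omega$ are below $1/\kappa$, so $\lambda_{K+1}\le\kappa\sqrt K$. Apply Theorem 4 with $S=\Omega_0$. □

### 4.4 Nearly Linear Time and Space

For the matrices in eq.(2) there is a simple direct method. We divide the variables into random groups, give each group its own copy of the latent factors, and average over several divisions. Averaging over random subspaces has been used to regularize singular covariance estimates (Marzetta et al., 2011). Here it serves to approximate a given precision matrix.

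We first dispose of large rows of $U$.

**Remark 9.** *Fix $\ell>0$. Replace each row $u_i$ of $U$ by $m_i=\lfloor\|u_i\|_2^2/\ell\rfloor+1$ copies of $u_i/\sqrt{m_i}$. This adds at most $K/\ell$ rows and makes all squared row norms at most $\ell$. The new matrix is $ZU$, where $Z^\top Z=I$ and each row of $Z$ has one non-zero entry.*

*The map $A\mapsto Z^\top AZ$ sends $I-(ZU)D(ZU)^\top$ to $\Omega_D$. It preserves the order $\preceq$, and increases neither the number of non-zero entries nor the number of edges. It therefore suffices to approximate the enlarged matrix.*

We use the matrix Chernoff bounds of Tropp (2012) in the following form. Let $W$ be a sum of independent $d\times d$ random matrices, each between $0$ and $\beta I$.

- If $\mathbb EW=\mu I$, then $\frac\mu2I\preceq W\preceq2\mu I$ with probability at least $1-2d\,e^{-\mu/(8\beta)}$.
- If $\mathbb EW\preceq\mu I$ and $t\ge6\mu$, then $\mathbb P[\|W\|_2\ge t]\le d\,2^{-t/\beta}$.

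**Theorem 10.** *Let $U$ be as in eq.(2), with $N\ge2$, and put*
$$m=NK\,\frac{\log N}{\varepsilon}\Big(\frac1\varepsilon+\log N\Big).$$
*There is a random graph, depending on $U$ only through its row norms, for which the following holds with probability at least $1-1/N$. The graph has $\mathcal O(m)$ edges. Simultaneously for all $0\preceq D\preceq I$, it supports a matrix $\widetilde\Omega_D$ with*
$$(1-\varepsilon)\Omega_D\preceq\widetilde\Omega_D\preceq\Omega_D .$$
*The graph and any one $\widetilde\Omega_D$ are computed in $\mathcal O(mK)$ arithmetic operations and $\mathcal O(m)$ space.*

*Proof.* For a large constant $C_0$, let
$$b=C_0K(1/\varepsilon+\log N),\qquad n=\lfloor N/b\rfloor,\qquad r=\lceil C_0\log N/\varepsilon\rceil.$$
If $n\le1$, return $\Omega_D$ itself. Otherwise apply Remark 9 with $\ell=K/N$, which leaves at most $2N$ rows.

*Construction.* A random partition $\pi$ assigns each row independently and uniformly to one of $n$ blocks. Let $U_a$ and $x_a$ denote restrictions to block $a$, and define
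$$f_a(z)=\|x_a-U_aD^{1/2}z\|_2^2+\tfrac1n\,z^\top(I-D)z .$$
Direct minimization gives $x^\top\Omega_Dx=\min_z\sum_af_a(z)$. Define $\Omega_D^\pi$ by $x^\top\Omega^\pi_Dx=\sum_a\min_zf_a(z)$. This matrix is block-diagonal, and $\Omega^\pi_D\preceq\Omega_D$. Let $\widetilde\Omega_D$ be its average over $r$ independent partitions.

*Two events that do not depend on $D$.* Call $\pi$ good if every block has $\mathcal O(b)$ rows and satisfies
$$\frac1{2n}I\preceq U_a^\top U_a\preceq\frac2nI.$$
We have $n\ell\le K/b\le1/(C_0\log N)$, and $nr\le N^2$. By the Chernoff bounds, all $r$ partitions are good with probability at least $1-1/(2N)$.

Now let $M_\pi=n\bigoplus_aU_aU_a^\top-UU^\top$, so that
$$h^\top M_\pi h=n\sum_a\big\|U_a^\top h_a-\tfrac1nU^\top h\big\|_2^2\ge0 .$$
Two distinct rows share a block with probability $1/n$. Hence
$$\mathbb EM_\pi=(n-1)\,\mathrm{diag}(\|u_i\|_2^2)\preceq(\varepsilon/C_0)I.$$
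For good $\pi$ we also have $M_\pi\preceq2I$. Apply the second Chernoff bound to the matrices $M_\pi1[\pi\text{ good}]$, with $t=r\varepsilon/2$. We conclude that, with probability at least $1-1/N$, all partitions are good and the average of the $M_\pi$ is at most $(\varepsilon/2)I$.

*Error.* Fix $D$ and $x$. Let $z^*$ minimize $\sum_af_a$, and let $h=x-UD^{1/2}z^*$. Then
$$\|h\|_2^2\le x^\top\Omega_Dx,\qquad (I-D)z^*=D^{1/2}U^\top h.$$
The quadratic part of $f_a$ has matrix
$$H_a=D^{1/2}U_a^\top U_aD^{1/2}+\tfrac1n(I-D)\succeq\tfrac1{2n}I.$$
Its gradient at $z^*$ is $-2g_a$, where $g_a=D^{1/2}(U_a^\top h_a-\frac1nU^\top h)$. Therefore
$$x^\top(\Omega_D-\Omega_D^\pi)x=\sum_ag_a^\top H_a^{-1}g_a\le2\,h^\top M_\pi h .$$
Averaging over the partitions bounds the error by $\varepsilon\,x^\top\Omega_Dx$.

*Cost.* Block $a$ of $\Omega_D^\pi$ is $I-U_aD^{1/2}H_a^{-1}D^{1/2}U_a^\top$. One partition has $\mathcal O(Nb)$ entries and costs $\mathcal O(NbK)$ operations. Finally, $rNb=\mathcal O(m)$. □

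For fixed $\varepsilon$, a sparse Riccati estimate thus costs $\mathcal O(NT^2\log^2N)$ time and $\mathcal O(NT\log^2N)$ space. Up to logarithms, this is the cost of the dense estimate. The same graph serves every value of $\rho$.

### 4.5 The Critical Degree

We now ask how few edges suffice if any dimension-free factor of error is acceptable. The next result shows that every average degree above $2K$ is enough. For $K=1$ it is a statement about ultrasparsifiers of a weighted complete graph (compare Kolla et al., 2010).

The proof uses two published results.

- Marcus et al. (2015, Corollary 1.5): if $\sum_iu_iu_i^\top=I$ and $\|u_i\|_2^2\le t$, the vectors can be divided into two sets whose sums each have norm at most $(1/\sqrt2+\sqrt t)^2$.
- Avron and Boutsidis (2013): if $W\in\mathbb R^{m\times K}$ has rank $K$ and $K<k\le m$, some set $\mathcal S$ of at most $k$ rows has rank $K$ and satisfies
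$$\|W_{\mathcal S}^+\|_2\le\frac{1+\sqrt{m/k}}{1-\sqrt{K/k}}\,\|W^+\|_2.$$

**Theorem 11.** *Let $0<\delta<1$ and $N\ge CK/\delta$. For every $\Omega_D$ as in eq.(2), there is a matrix $\widetilde\Omega$ with at most $(1+\delta)KN$ edges such that*
$$\Omega_D\preceq\widetilde\Omega\preceq C\delta^{-3}\,\Omega_D .$$

*Proof.* It suffices to obtain $(1+\mathcal O(\delta))KN$ edges and then rescale $\delta$.

Stacking $UD^{1/2}$ on $(I-D)^{1/2}$ gives a matrix $U'$ with orthonormal columns, and $\Omega_D$ is a principal submatrix of $I-U'U'^\top$. Apply Remark 9 to $U'$ with $\ell=K/(\delta N)$. We may thus assume that the target is $I-UU^\top$, where $U$ has at most $(1+2\delta)N$ rows, each of squared norm at most $\ell$.

*Blocks.* We halve repeatedly, as in Nitzan et al. (2016). Let $2n=2^J$ lie in $\big(\frac1{1600\ell},\frac1{800\ell}\big]$, so that $n$ is of order $\delta N/K$.

Suppose a set of rows at depth $j<J$ has Gram matrix $B\succeq2^{-j-1}I$. After multiplication by $B^{-1/2}$, its rows have squared norms at most $t_j=2^{j+1}\ell$. The result of Marcus et al. divides it into two sets with Gram matrices between $(1-4\sqrt{t_j})B/2$ and $(1+4\sqrt{t_j})B/2$. Since $\sum_{j<J}4\sqrt{t_j}\le1/2$, the hypothesis persists at every depth. We end with $2n$ sets whose Gram matrices lie between $\frac1{4n}I$ and $\frac1nI$.

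The $n$ smallest sets have $\mathcal O(K/\delta)$ rows each. Merge each of them with one of the other $n$ sets. This gives $n$ blocks with $U_a^\top U_a\preceq\frac2nI$.

*Local estimates of the factors.* Let $k=\lfloor(1+\delta)K\rfloor$. Inside the small set of block $a$, choose a set $\mathcal S_a$ of at most $k$ rows, of rank $K$, with
$$\|U_{\mathcal S_a}^+\|_2^2=\mathcal O(n/\delta^3). \tag{7}$$
If the small set has at most $k$ rows, take all of them. Otherwise, if $\delta K\ge1$, then $k\ge(1+\delta/2)K$ and the result of Avron and Boutsidis applies. If $\delta K<1$, take $K$ rows of maximal absolute determinant. By Cramer's rule, each row of the small set is a combination of these with coefficients in $[-1,1]$. The Gram matrix then shrinks by a factor of at most $\mathcal O(K^2/\delta)=\mathcal O(\delta^{-3})$.

Put $y_a=U_{\mathcal S_a}^+x_{\mathcal S_a}$, and let $\bar y$ be the mean of the $y_a$.

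*Joining the blocks.* Take a bounded-degree expander on the blocks, so that $\sum_{a\sim a'}\|y_a-y_{a'}\|_2^2\ge c\sum_a\|y_a-\bar y\|_2^2$. Define
$$q(x)=\sum_a\|x_a-U_ay_a\|_2^2+\frac1n\sum_{a\sim a'}\|y_a-y_{a'}\|_2^2 .$$
Every edge created by the first sum joins a variable of a block $a$ to one of $\mathcal S_a$. The second sum creates $\mathcal O(nk^2)=\mathcal O(\delta NK)$ edges. In total there are $(1+\mathcal O(\delta))KN$ edges.

By eq.(7), $q(x)\le C\delta^{-3}\|x\|_2^2$. Adding $Uy$ to $x$ adds $y$ to every $y_a$ and leaves $q$ unchanged. Hence $q(x)\le C\delta^{-3}x^\top(I-UU^\top)x$. In the other direction,
$$x^\top(I-UU^\top)x\le\|x-U\bar y\|_2^2\le2\sum_a\|x_a-U_ay_a\|_2^2+\frac4n\sum_a\|y_a-\bar y\|_2^2\le Cq(x).$$
A constant multiple of $q$ is the required quadratic form. □

### 4.6 Using the Sparsified Models

The inequalities of Definition 1 pass to principal submatrices and Schur complements. So the precision matrix of every conditional and every marginal distribution is preserved within $1\pm\varepsilon$.

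Predictive performance is preserved as well. For a centered distribution with covariance $\Sigma^*\succ0$, define the excess loss
$$\mathcal E(\Omega)=\mathcal L(\Sigma^{*-1},\Sigma^*)-\mathcal L(\Omega,\Sigma^*)\ge0.$$
For Gaussian data this is twice the Kullback–Leibler divergence. The following is a variant of the likelihood bound of Echave-Sustaeta Rodríguez et al. (2026a).

**Lemma 12.** *If $\widetilde\Omega$ is an $\varepsilon$-approximation of $\Omega\succ0$, then for every $\Sigma^*$ and every $\gamma\ge2\varepsilon$,*
$$\mathcal E(\widetilde\Omega)\le(1+\gamma)\,\mathcal E(\Omega)+(1+1/\gamma)N\varepsilon^2 .$$

*Proof.* Let $Z=\Omega^{1/2}\Sigma^*\Omega^{1/2}-I$. Since $t-\log(1+t)\le t^2$ for $|t|\le1/2$, every symmetric $E$ with $\|E\|_2\le1/2$ satisfies
$$0\le\mathcal E\big(\Omega^{1/2}(I+E)\Omega^{1/2}\big)\le\mathcal E(\Omega)+\langle Z,E\rangle+N\|E\|_2^2 .$$
Write $\widetilde\Omega=\Omega^{1/2}(I+\Delta)\Omega^{1/2}$. Taking $E=-\Delta/\gamma$ gives $\langle Z,\Delta\rangle\le\gamma\mathcal E(\Omega)+N\varepsilon^2/\gamma$. Taking $E=\Delta$ completes the proof. □

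For example, let $T\ge4K$ and take $\varepsilon^2=K/T$. Any $K$-factor estimate with excess loss $\mathcal O(NK/T)$ can be replaced by a model with no latent variables, average degree $\mathcal O(T)$, and excess loss $\mathcal O(NK/T)$.

## 5 Lower Bounds

We now show that the bounds above cannot be improved. The explicit constructions take $N$ to be a power of two. Other values are handled by appending independent variables, at the cost of a constant factor.

We begin with Theorem 5 and Corollary 6.

**Theorem 13.** *Let $N\ge32$ be a power of two and let $\varepsilon\le1/8$.*

*(i) For every $\Lambda_0\ge48N$ there is $\Omega\succ0$ with $\Lambda(\Omega)\le\Lambda_0$ and*
$$\mathrm{sp}_\varepsilon(\Omega)\ge c\min\{N^2,\sqrt N\Lambda_0/\varepsilon\}.$$

*(ii) For every $0<\rho\le1/72$ there is $\widehat\Sigma\succeq0$, with diagonal entries at most 1, whose $\ell_1$-regularized solution satisfies*
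$$\mathrm{sp}_\varepsilon(\widehat\Omega)\ge c\min\{N^2,N^{3/2}/\varepsilon\}.$$

*Proof.* Let $K\le N/2$ be a power of two, and index the variables by binary strings. The first $\log_2K$ bits determine the *class* of a variable. The next bit determines a sign $h_i=\pm1$. We use four matrices:

- $U\in\mathbb R^{N\times K}$ contains the normalized class indicators.
- $V\in\mathbb R^{N\times K}$ contains $K$ normalized Walsh characters orthogonal to the columns of $U$. Its entries are $\pm N^{-1/2}$.
- $P$ is the orthogonal projection onto vectors that depend only on the class and the sign.
- $J$ is the permutation that flips the sign bit.

The matrix $L=(I-P)+\frac12(I-J)$ is a sum of two commuting projections. Its kernel is the range of $U$, and its other eigenvalues are 1 or 2. With $\mu=K/N$ and $\theta=4\varepsilon\sqrt\mu$, set
$$\Omega=L+\mu I+\theta(UV^\top+VU^\top)-\frac1{4N}hh^\top .$$

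*Size of $\Omega$.* Write $x=x_0+x_1$ with $x_0=UU^\top x$. Since $2\theta\le\sqrt\mu$,
$$x^\top\Omega x\ge\mu\|x_0\|_2^2+\tfrac34\|x_1\|_2^2-2\theta\|x_0\|_2\|x_1\|_2\ge\tfrac\mu2\|x_0\|_2^2+\tfrac14\|x_1\|_2^2 .$$
The diagonal entries of $UU^\top$ equal $\mu$, so $\sigma_{ii}\le6$. Also $\|\Omega\|_2\le3$.

Each entry of $\theta(UV^\top+VU^\top)$ has magnitude at most $8\varepsilon K/N^{3/2}$. The other terms of $\Omega$ have total $\ell_1$-norm at most $4N$. Therefore
$$\Lambda(\Omega)\le24N+48\,\varepsilon K\sqrt N. \tag{8}$$

*Size of an approximation.* Let $\widetilde\Omega$ be an $\varepsilon$-approximation. We have $\Omega U=\mu U+\theta V$ and $U^\top\Omega U=\mu I$. By eq.(3),
$$\|(\widetilde\Omega-\Omega)U\|_{\mathfrak F}^2\le3\varepsilon^2\mu K.$$

Suppose row $i$ of $\widetilde\Omega$ vanishes on class $a$. Then $i$ is not in that class, because $\widetilde\Omega$ has a positive diagonal. So entry $(i,a)$ of $(\widetilde\Omega-\Omega)U$ has square $\theta^2/N=16\varepsilon^2\mu/N$. There are thus at most $3NK/16$ such pairs $(i,a)$, and
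$$\mathrm{sp}_\varepsilon(\Omega)\ge\tfrac{13}{16}NK. \tag{9}$$

For (i), take the largest power of two $K\le\min\{N/2,\Lambda_0/(96\varepsilon\sqrt N)\}$, and use eq.(8) and eq.(9).

For (ii), take the largest power of two $K\le N/2$ with $K<\sqrt N/(32\varepsilon)$. The entries of $\theta(UV^\top+VU^\top)$ are then smaller than $1/(4N)$ in magnitude. Hence an off-diagonal entry $\omega_{ij}$ has sign $-h_ih_j$, unless $J$ exchanges $i$ and $j$, in which case it is negative. The sign matrix of $\Omega$ is
$$\Gamma=2I-hh^\top-2J\preceq4I.$$
Put $\widehat\Sigma=(6\Omega)^{-1}-\rho\Gamma$. Then $\widehat\Sigma\succeq(\frac1{18}-4\rho)I\succeq0$, and its diagonal entries are at most 1. By eq.(1) the solution is $6\Omega$, to which eq.(9) applies. □

Next we turn to Corollary 8.

**Theorem 14.** *Let $N$ and $K$ be powers of two, with $\varepsilon\le1/8$ and $K\le\varepsilon^2N$. There is an orthogonal projection $P$ of rank $K$ such that*
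$$\mathrm{sp}_\varepsilon\big(I-\tfrac12P\big)\ge\frac{NK}{128\,\varepsilon^2}.$$

*Proof.* Let $H$ be the symmetric Sylvester–Hadamard matrix of order $2K$, which has trace zero. With $\mathbf 1\in\mathbb R^{N/(2K)}$, let
$$Y=\frac{\sqrt{2K}}{N}\,H\otimes\mathbf 1\mathbf 1^\top.$$
Its non-zero eigenvalues are $1$ and $-1$, each with multiplicity $K$. Let $P$ project onto the eigenspace of $1$.

Given an $\varepsilon$-approximation $\widetilde\Omega$ of $I-\frac12P$, put $A=I-\widetilde\Omega$. Then $\|A-\frac12P\|_2\le\varepsilon$, so
$$\langle A,Y\rangle\ge K/2-2K\varepsilon\ge K/4,\qquad \|A\|_{\mathfrak F}\le\sqrt K/2+\varepsilon\sqrt N\le2\varepsilon\sqrt N .$$
Every entry of $Y$ has magnitude $\sqrt{2K}/N$. By Cauchy–Schwarz,
$$K/4\le2\varepsilon\sqrt N\cdot\sqrt{\|A\|_0}\cdot\sqrt{2K}/N .$$
Finally $\|A\|_0\le\|\widetilde\Omega\|_0$, since the diagonal of $\widetilde\Omega$ is positive. □

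This matrix is the Riccati solution for $\widehat\Sigma=\frac32P$ and $\rho=1$. By Corollary 8 and monotonicity in $K$ and $\varepsilon$, the worst-case value of $\mathrm{sp}_\varepsilon$ over models with at most $K$ factors is of order $\min\{N^2,NK/\varepsilon^2\}$ for all $\varepsilon\le1/8$.

Below average degree about $2K-2$, no guarantee of any size is possible. The argument is a parameter count, familiar from rigidity theory.

**Theorem 15.** *Let $m<(K-1)N-K^2$. For almost every $K$-dimensional subspace of $\mathbb R^N$, with orthonormal basis $U$, the following holds. The least Kullback–Leibler divergence from the model $\Omega_\eta=I-(1-\eta)UU^\top$ to a Gaussian model with at most $m$ edges tends to infinity as $\eta\to0^+$.*

*Proof.* For a fixed graph with at most $m$ edges, the symmetric matrices of rank $N-K$ supported on it form a semialgebraic set of dimension at most $m+N<K(N-K)$. Taking the kernel is a semialgebraic map, so its image is a null set in the Grassmannian. Choose a subspace outside these finitely many null sets.

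Suppose the divergence to some matrices $\widetilde\Omega_\eta$ with at most $m$ edges stays bounded along a sequence $\eta\to0$. The eigenvalues of $\Omega_\eta^{-1}\widetilde\Omega_\eta$ then stay in a compact subset of $(0,\infty)$. A subsequence of $\widetilde\Omega_\eta$ converges to a matrix with at most $m$ edges that lies between two positive multiples of $I-UU^\top$. Its kernel is the chosen subspace, a contradiction. □

Finally, Corollary 8 needs some hypothesis on $\Omega_0$ beyond having few edges.

**Remark 16.** *Let $N=n+n^2$ and*
$$\Omega_0=(I_n+16n^2\mathbf 1\mathbf 1^\top)\oplus I_{n^2},\qquad b=\big(2n\mathbf 1_n,\tfrac1{2n}\mathbf 1_{n^2}\big),\qquad \Omega=\Omega_0-bb^\top.$$
*Then $\|\Omega_0\|_0\le2N$ and $\Omega\succ0$, but $\mathrm{sp}_{1/8}(\Omega)\ge n^3/2$.*

Indeed, $b^\top\Omega_0^{-1}b\le1/2$, and every entry of the $n^2\times n$ off-diagonal block of $\Omega$ equals $-1$. Let $E$ be that block of $\widetilde\Omega-\Omega$. By eq.(3) with $x=\mathbf e_1-\mathbf e_j$, we have $|E_{i1}-E_{ij}|\le\sqrt2/8$. With $x=\mathbf e_1$, we have $\sum_iE_{i1}^2\le17n^2/64$. If row $i$ of the corresponding block of $\widetilde\Omega$ contains a zero, then $E_{i1}>4/5$. Fewer than $n^2/2$ rows can do so.

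## 6 Concluding Remarks

Fitting a dense factor model and then sparsifying it loses little, however strong the factors are. The result takes no less memory than the low-rank form. What it provides is an ordinary graphical model on the observed variables. Its edges should be interpreted with care: the graph in Theorem 10 is drawn almost independently of the data, so a good fit is not evidence that particular edges are real.

Several questions remain. The example in Theorem 13(ii) uses a sample covariance of large rank, and better bounds may hold for $\ell_1$-regularized solutions when $T$ is small. We do not know whether Corollary 8 extends to every $\Omega_0$ of bounded degree without a condition number. It would also be useful to have a fast algorithm for Theorem 5, and the exact critical degree within $[2K-2,2K]$.
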